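\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Data-driven dissipativity analysis of noise-driven nonlinear systems without derivative bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees on the dissipativity of an unknown nonlinear system usually rest on known bounds on derivatives of its dynamics. We show that validation on data cannot replace such bounds for noise-free systems, but that they can be dropped if white noise of known intensity is added to the input. We consider bounded outputs and dissipativity in expectation for the $\mathcal{L}_2$-gain supply rate plus a constant bias, and we assume a known moment bound on a transition density. For a stable controllable linear system with an arbitrary bounded measurable nonlinearity in the input channel, this bound follows from the amplitude of the nonlinearity and a settling time. From one unforced output record of length $T$, a univariate sum of squares program encloses the smallest bias, with prescribed confidence, in an interval of length $T^{-1/2}\exp(O(\ln T/\ln\ln T))$, in every state dimension. If the noise is not observed, then the exponent $1/2$ is optimal even for experiments with state measurements and adaptive inputs. For unforced output records, the second factor is also necessary in general, as shown by sampled-data systems. The constants are explicit but very large.
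\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{issipativity} \cite{Willems} permits the design of a stabilizing controller from an input-output property instead of a model. This is attractive when the property can be verified from measurements. However, a dissipation inequality concerns all inputs, whereas an experiment probes only a few of them.

For nonlinear systems, this gap is closed by prior knowledge on how fast the unknown dynamics vary. The works \cite{Milanese,Montenbruck} use Lipschitz constants, \cite{YeTang} uses Sobolev regularity of an order that grows with the dimension, and \cite{NooriSeiler} uses a quadratic constraint on the nonlinearity. Martin and Allg\"ower \cite{MA} enclose the dynamics by Taylor polynomials and verify dissipativity from input-state-velocity samples by sum of squares (SOS) optimization. They require bounds on the derivatives of order $k+1$.

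Such bounds are rarely available. Therefore, \cite[Section~III-D]{MA} selects them by validation, bounds the probability that a new sample leaves the enclosure, and interprets this probability as the risk that the verified property fails. Yet the experiment in \cite[Section~IV-B]{MA} ends with the caveat that its gain bound is not guaranteed. Recently, \cite{Huang} reported false reachability certificates caused by a wrong Lipschitz constant that had passed a consistency test. This raises the question whether dissipativity can be guaranteed without any bound on derivatives, and at what cost in data.

For noise-free systems the answer is negative. Proposition~\ref{PropImp} shows that no procedure with finitely many experiments certifies more than the trivial bound. The contribution of this article is a positive answer for systems whose input carries white noise of known intensity, such as actuator noise or a dither that stays on during operation. Since noise supplies power, we determine the smallest constant bias that must be added to the $\mathcal{L}_2$-gain supply rate. We assume a bounded output and a known moment bound on one transition density, and we prove the following.
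\begin{itemize}
\item One unforced output record of length $T$ yields a guaranteed confidence interval for the smallest bias of length $T^{-1/2}\exp(O(\ln T/\ln\ln T))$ (Theorem~\ref{ThmMain}). Neither states nor velocities are measured, and the exponent does not depend on the state dimension.
\item The moment bound holds for every stable controllable linear system with a bounded measurable nonlinearity in the input channel (Proposition~\ref{PropLure}). Only the amplitude of the nonlinearity and a settling time must be known.
\item No experiment that leaves the noise unobserved beats $T^{-1/2}$. For unforced output records, the factor $\exp(\Theta(\ln T/\ln\ln T))$ cannot be removed either, if sampled-data systems are admitted and the constants in the assumptions exceed fixed thresholds (Theorem~\ref{ThmLower}).
\end{itemize}

Several ingredients are known. Gains with bias are studied in \cite{DowerJames}, their relation to exponential moments and principal eigenvalues in \cite{FlemingMcEneaney,BoueDupuis}, and the smoothing effect of dither in \cite{Zames}. The difficulty is statistical. The bias is the growth rate of an exponential moment whose sampling variance grows exponentially with the horizon, so that only short horizons are accessible by averaging. Empirical estimators of such growth rates are analyzed in \cite{Duffy,Rohwer}, and \cite{Christensen} estimates principal eigenvalues from observed states under approximation conditions on a function basis. Our estimator is a convex variant of Prony's method, which is usually analyzed for finitely many modes, see \cite{Stroeks}. Here there are infinitely many modes of an unknown non-normal operator on a hidden state space. We control them by a truncated Fredholm determinant, a device known from computations for given dynamical systems \cite{Jenkinson}. To our knowledge, the resulting guarantee and the matching lower bound are new.

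Section~\ref{SecNot} collects two classical results. Section~\ref{SecSetup} states the problem and discusses the assumptions. Section~\ref{SecSpec} derives a spectral representation of the bias, which Section~\ref{SecVer} turns into a data-driven verification. Section~\ref{SecLower} proves the lower bounds, and Section~\ref{SecCon} concludes.

\section{Notation and preliminaries}\label{SecNot}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_a$ for $L^a$-norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm. For a real univariate polynomial $P$, the sum of the moduli of its coefficients is $|P|_1$. Thus, $|PU|_1\le|P|_1|U|_1$. The total variation distance of two probability measures is $\mathrm{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$.

\begin{prop}[Jentzsch's theorem {\cite[Section~V.6]{Schaefer}}]\label{PropJ}
Let $\nu$ be a probability measure and let $K$ be an integral operator on $L^2(\nu)$ whose kernel is square integrable and positive almost everywhere. Then there are $\Lambda>0$ and almost everywhere positive $\psi,\psi_*\in L^2(\nu)$ with $K\psi=\Lambda\psi$ and $K^*\psi_*=\Lambda\psi_*$.
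\end{prop}

\begin{prop}[Carleman's inequality {\cite[Section~XI.6]{DS}}]\label{PropC}
Let $Q$ be a real Hilbert--Schmidt operator. The functions
\[
D(\zeta)=\exp\Big(-\sum_{j\ge2}\frac{\zeta^j}{j}\operatorname{tr}Q^j\Big)\quad\text{and}\quad D(\zeta)(I-\zeta Q)^{-1},
\]
defined for $|\zeta|\,\|Q\|<1$, extend to entire functions. They satisfy
\[
|D(\zeta)|\le e^{|\zeta|^2\|Q\|_\HS^2/2},\qquad \|D(\zeta)(I-\zeta Q)^{-1}\|\le e^{(1+|\zeta|^2\|Q\|_\HS^2)/2}.
\]
\end{prop}

\section{Dissipativity without derivative bounds}\label{SecSetup}

\subsection{Problem setup}

Our main interest is the unknown system
\begin{equation}\label{Sys}
\dd x=f(x)\,\dd t+G(x)(u\,\dd t+\sigma\,\dd w),\qquad y=h(x),
\end{equation}
with a standard Brownian motion $w$ and known $\sigma>0$. To include discontinuous and sampled-data dynamics, we use the weak formulation of stochastic control.

Let $\tau>0$, and let $\mathbb{T}=[0,\infty)$ or, for sampled-data systems, $\mathbb{T}=\{0,\tau,2\tau,\dots\}$. A \emph{system} consists of a standard Borel space $\mathbb{X}$ and a measurable family of laws $\Prob_x$, $x\in\mathbb{X}$, on a filtered space. These laws describe the behaviour for $u=0$. The space carries a Brownian motion $w$, an adapted state $x(t)$, $t\in\mathbb{T}$, with $x(0)=x$, and a progressively measurable output $y(t)$, $t\ge0$. We require two properties.
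\begin{itemize}
\item[(S1)] Given the past up to $t\in\mathbb{T}$, the future of state and output has the law $\Prob_{x(t)}$.
\item[(S2)] Every martingale is a constant plus a stochastic integral with respect to $w$.
\end{itemize}
Property (S2) means that all noise enters through the input. Both properties hold, for example, if \eqref{Sys} has unique strong solutions for $u=0$.

An \emph{input} is a progressively measurable process $u$ such that $\int_0^t|u|^2$ is bounded for every $t$. In particular, it may be a feedback of the hidden state. Its law $\Prob_x^u$ has on $[0,t]$ the density
\[
M_t^u=\exp\Big(\frac1\sigma\int_0^tu^T\dd w-\frac1{2\sigma^2}\int_0^t|u|^2\Big)
\]
with respect to $\Prob_x$. By Girsanov's theorem, this replaces $\sigma\,\dd w$ by $u\,\dd t+\sigma\,\dd w$.

\begin{defn}[Dissipativity with bias]\label{DefDiss}
Let $\gamma>0$. A system is dissipative with bias $b$ if there is a measurable storage function $V:\mathbb{X}\to[0,\infty)$ such that
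\begin{equation}\label{Diss}
\E_x^uV(x(t))\le V(x)+\E_x^u\int_0^t\big(\gamma^2|u|^2-|y|^2+b\big)
\end{equation}
for all $x\in\mathbb{X}$, $t\in\mathbb{T}$, and inputs $u$. The infimum of these $b$ is called the smallest bias and denoted by $\lambda$.
\end{defn}

This property is used as in the small-gain theorem. If a controller ensures $\E\int_0^t|u|^2\le\gamma_c^2\,\E\int_0^t|y|^2$ with $\gamma\gamma_c<1$, then \eqref{Diss} bounds the long-run average of $\E|y|^2$ by $\lambda/(1-\gamma^2\gamma_c^2)$.

Our goal is to enclose $\lambda$ for a given $\gamma$. We run one experiment with $u=0$ from an initial state $x_0$ over the time $T=N\tau$ and set
\[
\theta=\frac1{2\gamma^2\sigma^2},\qquad C_i=\theta\int_{(i-1)\tau}^{i\tau}|y|^2,\qquad i=1,\dots,N.
\]

\begin{assu}[Bounded output and measurement error]\label{AssOut}
A bound $\bar y>0$ with $|y|\le\bar y$ is known, so that $0\le C_i\le\beta:=\theta\tau\bar y^2$. The data are numbers $\tilde C_1,\dots,\tilde C_N\in[0,\beta]$ with $|\tilde C_i-C_i|\le\epsilon$ for a known $\epsilon\ge0$. The errors are otherwise arbitrary.
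\end{assu}

\begin{assu}[Spreading by noise]\label{AssSpread}
There is a probability measure $\nu$ on $\mathbb{X}$ such that, for every $x$, the law of $x(\tau)$ under $\Prob_x$ has a $\nu$-almost everywhere positive density $p(x,\cdot)\in L^8(\nu)$. Moreover, a constant $\kappa\ge1$ is known with
\[
\|p\|_{L^8(\nu\otimes\nu)}\le\kappa,\qquad\|1/p\|_{L^8(\nu\otimes\nu)}\le\kappa,\qquad\|p(x_0,\cdot)\|_{L^8(\nu)}\le\kappa.
\]
\end{assu}

Neither $\mathbb{X}$ nor $\nu$ has to be known. We first explain why noise is needed and then derive Assumption~\ref{AssSpread} from an amplitude bound.

\subsection{Validation for noise-free systems}

Let $n\ge2$ and $F>0$, and let $h$ be the projection of $\R^n$ onto the ball $|x|\le F$. Consider
\begin{equation}\label{Det}
\dot x=-x+\varphi(x)+u,\qquad y=h(x),\qquad\varphi\in C^\infty,\quad|\varphi|\le F,
\end{equation}
and read Definition~\ref{DefDiss} without expectations. The bound $\lambda\le F^2$ is trivial by $V=0$. For $\varphi=0$ and $\gamma\ge1$, the storage function $|x|^2$ gives $\lambda=0$. The next statement is in the spirit of \cite{Bahadur}.

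\begin{prop}[No guarantee without noise]\label{PropImp}
Let a possibly randomized and adaptive procedure collect finitely many exact values of $\varphi$ and finitely many state trajectories of finite duration, and then return a number $\hat b$. If $\Prob(\lambda\le\hat b)\ge1-\delta$ for every system \eqref{Det}, then $\Prob(\hat b\ge F^2)\ge1-\delta$ for every system \eqref{Det}.
\end{prop}
\begin{proof}
Fix $\varphi$. The set $\mathcal{D}$ of visited states is a finite union of points and absolutely continuous curves. Hence, it is compact and has measure zero. By Fubini's theorem, $\Prob(\xi\in\mathcal{D})=0$ for almost every $\xi$. Take such a $\xi$ with $|\xi|\le F$. Then the probability that $\mathcal{D}$ meets the closed ball of radius $r$ around $\xi$ tends to zero as $r\to0$.

Let $\chi_r$ be smooth, supported in this ball, with values in $[0,1]$ and $\chi_r(\xi)=1$. The nonlinearity $\varphi_r=(1-\chi_r)\varphi+\chi_r\xi$ is admissible and makes $\xi$ an equilibrium for $u=0$. Thus, its smallest bias is at least $|\xi|^2$. For the same internal randomness, the runs for $\varphi$ and $\varphi_r$ coincide unless $\mathcal{D}$ meets the ball. Letting $r\to0$ gives $\Prob(\hat b\ge|\xi|^2)\ge1-\delta$ for $\varphi$. Finally, let $|\xi|\uparrow F$.
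\end{proof}

The theorems of \cite{MA} are not affected by Proposition~\ref{PropImp}. However, a small probability of leaving a validated enclosure does not bound the risk that the verified property fails, because trajectories can stay in the exceptional set.

\subsection{Systems with measurable nonlinearities}

With noise, the amplitude bound in \eqref{Det} suffices, and not even continuity is required.

\begin{prop}[Spreading from an amplitude bound]\label{PropLure}
Let $A$ be Hurwitz, $(A,B)$ controllable, and $A\Sigma+\Sigma A^T+BB^T=0$. Let $\tau$ satisfy
\begin{equation}\label{Settle}
\|\Sigma^{-1/2}e^{A\tau}\Sigma^{1/2}\|_\HS^2\le10^{-3}.
\end{equation}
For all measurable $h$ and $\varphi$ with $|\varphi|\le F$,
\begin{equation}\label{Lure}
\dd x=\big(Ax+B\varphi(x)\big)\dd t+B(u\,\dd t+\sigma\,\dd w),\qquad y=h(x),
\end{equation}
is a system that satisfies Assumption~\ref{AssSpread} with $x_0=0$ and $\kappa=2\exp(9F^2\tau/\sigma^2)$.
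\end{prop}
\begin{proof}
For $\varphi=0$ the solution is strong. The laws for general $\varphi$ arise from it by the Girsanov density $\mathcal{E}$ of the input $\varphi(x)$. This preserves (S1), since $\mathcal{E}$ is a multiplicative functional, and (S2) by \cite[Theorem~III.5.24]{JS}.

Let $\nu=\mathcal{N}(0,\sigma^2\Sigma)$, let $p_0$ be the transition density for $\varphi=0$, and let $e_i$ be the singular values of the matrix in \eqref{Settle}. In suitable linear coordinates for $x$ and for $x'$, the measure $p_0\,\nu\otimes\nu$ is a product of standard bivariate normal laws with correlations $e_i$. Gaussian integration gives
\[
\iint p_0^a\,\dd\nu\,\dd\nu=\prod_i(1-e_i^2)^{(1-a)/2}\big(1-(a-1)^2e_i^2\big)^{-1/2}.
\]
By $\sum_ie_i^2\le10^{-3}$, this is at most $2$ for $a=15$ and $a=-17$.

We have $p=p_0\bar{\mathcal{E}}$, where $\bar{\mathcal{E}}(x,x')$ is the conditional expectation of $\mathcal{E}_\tau$ given both end points. Since $|\varphi|\le F$, the expectation of $\mathcal{E}_\tau^{\pm16}$ for the linear system is at most $\exp(136F^2\tau/\sigma^2)$. For $a=\pm8$, the inequalities of Cauchy--Schwarz and Jensen yield
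\[
\iint p^a\le\Big(\iint p_0^{2a-1}\Big)^{1/2}\Big(\iint p_0\bar{\mathcal{E}}^{2a}\Big)^{1/2}\le\sqrt2\,e^{68F^2\tau/\sigma^2}\le\kappa^8.
\]
For fixed $x$, the Gaussian ratio $p_0(x,\cdot)$ is positive and bounded, and $p_0(0,\cdot)\le\prod_i(1-e_i^2)^{-1/2}\le1.001$. Hence, the same estimate with $x$ fixed and $a=8$ gives the remaining conditions.
\end{proof}

The matrices $A$ and $B$ need not be known, only a time $\tau$ that satisfies \eqref{Settle}. The class contains single-input systems of every order. If $B$ has full row rank, then it contains every measurable drift at bounded distance from a stable linear one. For instance, the coupled oscillators of \cite[Section~V-A]{MA}, with a noisy input in each of the two equations, are covered by $\tau=7$ and $F=0.3\sqrt2$. The sinusoidal coupling may be replaced by any measurable function of the same amplitude.

\section{Spectral representation of the bias}\label{SecSpec}

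In this section, Assumptions~\ref{AssOut} and~\ref{AssSpread} hold. Define
\begin{equation}\label{Const}
Kg(x)=\E_x\big[e^{C_1}g(x(\tau))\big],\qquad H=128(\kappa e^\beta)^{87},\qquad q=1-1/H,\qquad L=e^{2H^3+\beta}.
\end{equation}
We make no attempt to optimize these constants. The operator $K$ has a kernel $k$ with $p\le k\le e^\beta p$. Let $\Lambda$ be its eigenvalue from Proposition~\ref{PropJ}. The first lemma is a quantitative form of the principle that smoothing and positivity imply a spectral gap, compare \cite{Hino}.

\begin{lem}[Spectral decomposition]\label{LemSpec}
\leavevmode
\begin{itemize}
\item[(i)] $1\le\Lambda\le e^\beta$. For every $x$, the sequence $\Lambda^{-j}\E_xe^{C_1+\dots+C_j}$ is bounded and bounded away from zero.
\item[(ii)] The chain $x(j\tau)$ has an invariant law $\pi$, and
\begin{equation}\label{Decomp}
Z_j:=\E_\pi e^{C_1+\dots+C_j}=\Lambda^j\big(\alpha+\langle g_0,Q^jg_1\rangle\big),\qquad j\ge0,
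\end{equation}
for an operator $Q$ and vectors $g_0,g_1$ of a real Hilbert space, where $\alpha\ge1/H$, $\|g_0\|\|g_1\|\le H$, $\|Q\|_\HS\le H$, and $\|Q\|\le q$.
\item[(iii)] Let $\mu_{x,j}$ be the law of $x(j\tau)$ under $\Prob_x$. For $j\ge1$, both $\mathrm{TV}(\mu_{x_0,j},\pi)$ and $\int\mathrm{TV}(\mu_{x,j},\pi)\,\pi(\dd x)$ are at most $Hq^{j-1}$.
\end{itemize}
\end{lem}
\begin{proof}
Put $\kappa_1=\kappa e^\beta$ and normalize $\|\psi\|_2=\|\psi_*\|_2=1$. Pairing $1\le K1\le e^\beta$ with $\psi_*$ gives $1\le\Lambda\le e^\beta$.

\emph{Step 1: Eigenfunctions.} From $\psi(x)\le\Lambda\psi(x)\le\|k(x,\cdot)\|_2$ we obtain $\|\psi\|_8\le\kappa_1$. H\"older's inequality $1=\int\psi^2\le(\int\psi^{1/2})^{4/5}(\int\psi^8)^{1/5}$ then gives $\int\psi^{1/2}\dd\nu\ge\kappa_1^{-2}$. Furthermore,
\[
\Big(\int\psi^{1/2}\dd\nu\Big)^2\le\Lambda\psi(x)\int k(x,\cdot)^{-1}\dd\nu
\]
by the Cauchy--Schwarz inequality, so that $\|1/\psi\|_8\le\kappa_1^5$. The same bounds hold for $\psi_*$. By Jensen's inequality, $\iota:=\int\psi\psi_*\dd\nu$ lies in $[\kappa_1^{-10},1]$.

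\emph{Step 2: Normalization.} Let $m=\iota^{-1}\psi\psi_*\nu$ and $Rg=K(\psi g)/(\Lambda\psi)$. With respect to $m$, the operator $R$ has the kernel
\[
\rho(x,x')=\frac{\iota\,k(x,x')}{\Lambda\psi(x)\psi_*(x')},
\]
which integrates to one in either variable. By Step~1 and H\"older's inequality,
\begin{align*}
\iint\rho^3\,\dd m\,\dd m&=\frac{\iota}{\Lambda^3}\iint k^3\,\frac{\psi_*}{\psi^2}(x)\,\frac{\psi}{\psi_*^2}(x')\,\dd\nu\,\dd\nu\le\kappa_1^{25},\\
\iint\rho^{-1}\,\dd m\,\dd m&=\frac{\Lambda}{\iota^3}\iint k^{-1}\,(\psi^2\psi_*)(x)\,(\psi\psi_*^2)(x')\,\dd\nu\,\dd\nu\le\kappa_1^{37}.
\end{align*}
On $L^2(m)$, let $Qg=Rg-\int g\,\dd m$. Then $\|Q\|_\HS^2\le\iint\rho^2\dd m\,\dd m\le\kappa_1^{25}$.

\emph{Step 3: Gap.} All integrals in this step refer to $m$. Let $g$ have mean zero and norm one, and suppose that $a=\|Rg\|_2\ge1/2$. For $g'=Rg/a$ we have $|g'(x)|\le2\|\rho(x,\cdot)\|_2$, and hence $\int|g'|^3\le8\kappa_1^{25}$. From $1=(\int g'^2)^2\le\int|g'|\int|g'|^3$ we get $\int|g'|\ge\kappa_1^{-25}/8$. Since $g$ has mean zero,
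\[
\Big(\int|g'|\Big)^2\le\Big(\iint|g'(x)-g(x')|\Big)^2\le\iint\big(g'(x)-g(x')\big)^2\rho\cdot\iint\rho^{-1}\le(2-2a)\kappa_1^{37}.
\]
Thus, $a\le1-\kappa_1^{-87}/128=q$. As $q\ge1/2$ and $Q1=0$, this proves $\|Q\|\le q$.

\emph{Step 4: Moments.} Let $\mu\in L^8(\nu)$ be a probability density. The identity $K^j1=\Lambda^j\psi R^j(1/\psi)$ gives
\begin{equation}\label{GenDecomp}
\int\mu K^j1\,\dd\nu=\Lambda^j\big(\alpha+\langle g_0,Q^jg_1\rangle_{L^2(m)}\big)
\end{equation}
with $g_0=\iota\mu/\psi_*$, $g_1=1/\psi-\int\psi^{-1}\dd m$, and $\alpha=\iota^{-1}\int\mu\psi\,\dd\nu\int\psi_*\dd\nu$. By Step~1,
\[
\|g_0\|^2=\iota\int\frac{\mu^2\psi}{\psi_*}\dd\nu\le\kappa_1^6\|\mu\|_8^2,\qquad
\|g_1\|^2\le\frac1\iota\int\frac{\psi_*}{\psi}\dd\nu\le\kappa_1^{16},\qquad
\frac1\alpha\le\int\frac{\mu}{\psi}\dd\nu\int\frac{\dd\nu}{\psi_*}\le\kappa_1^{10}\|\mu\|_8.
\]
For $\mu=p(x,\cdot)$, the expectation $\E_xe^{C_1+\dots+C_{j+1}}$ lies between \eqref{GenDecomp} and $e^\beta$ times \eqref{GenDecomp}. This proves (i).

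Now repeat Steps~1--4 with $p$ in place of $k$, where $\Lambda=1$ and $\psi=1$. The resulting measure $m$ is an invariant law $\pi$ whose density has $L^8$-norm at most $\kappa_1^{11}$. Inserting this density into \eqref{GenDecomp} for $K$ proves (ii). Let $Q_0$ be the operator $Q$ obtained for $p$. The integral in (iii) is at most $\|Q_0^j\|_\HS\le Hq^{j-1}$. Finally, $\mu_{x_0,j}(A)-\pi(A)=\langle g_0,Q_0^{j-1}(1_A-\pi(A))\rangle$, where $g_0$ belongs to $\mu=p(x_0,\cdot)$ and has norm at most $H$. This proves (iii).
\end{proof}

The next lemma is the known duality between gains and exponential moments \cite{FlemingMcEneaney,BoueDupuis}. We include a proof because our dynamics need not be continuous.

\begin{lem}[Smallest bias]\label{LemBias}
The smallest bias is $\lambda=\ln\Lambda/(\theta\tau)$.
\end{lem}
\begin{proof}
We have $\E_x^u\ln M_t^u=\theta\gamma^2\E_x^u\int_0^t|u|^2$. Let $Y$ be bounded below and determined by the past up to $t$. Jensen's inequality applied to $\E_xe^{\theta Y}=\E_x^u[e^{\theta Y}/M_t^u]$ gives
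\begin{equation}\label{Gibbs}
\E_x^u\Big[Y-\gamma^2\int_0^t|u|^2\Big]\le\frac1\theta\ln\E_xe^{\theta Y}.
\end{equation}
For $b>\ln\Lambda/(\theta\tau)$, define
\[
W(x)=\int_{\mathbb{T}}\E_x\exp\Big(\theta\int_0^t(|y|^2-b)\Big)\dd t,
\]
where the outer integral means $\tau$ times the sum for sampled-data systems. It is finite by Lemma~\ref{LemSpec}(i) and at least $1/(\theta b)$. Hence, $V=\theta^{-1}\ln(\theta bW)$ is finite and non-negative. By (S1), $\E_x[e^{\theta\int_0^t(|y|^2-b)}W(x(t))]\le W(x)$. Thus, \eqref{Gibbs} with $Y=V(x(t))+\int_0^t(|y|^2-b)$ yields \eqref{Diss}.

Conversely, let $Y=\int_0^t|y|^2$ and let $M$ be the martingale with terminal value $M_t=e^{\theta Y}/\E_xe^{\theta Y}$. It is bounded and bounded away from zero. By (S2), it has the form $M^v$ for a process $v$ with $\int_0^t|v|^2<\infty$ almost surely. Let $u_i$ equal $v$ until this energy reaches $i$ and zero afterwards. Then $u_i$ is an input, and by bounded convergence the left side of \eqref{Gibbs} satisfies
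\[
\E_x\big[M_t^{u_i}(Y-\theta^{-1}\ln M_t^{u_i})\big]\longrightarrow\theta^{-1}\ln\E_xe^{\theta Y}.
\]
Therefore, \eqref{Diss} implies $\theta^{-1}\ln\E_xe^{\theta Y}\le V(x)+bt$. Letting $t=j\tau\to\infty$ and using Lemma~\ref{LemSpec}(i) gives $b\ge\ln\Lambda/(\theta\tau)$.
\end{proof}

It remains to recover $\Lambda$ from noisy values of $Z_j$. By \eqref{Decomp}, the ratio $Z_{j+1}/Z_j$ differs from $\Lambda$ by $O(q^j)$, while the sampling error can grow exponentially in $j$. Balancing both yields only a small power of $T$, which depends on $\kappa$ and $\beta$. The key observation is that a filter of order $d$ suppresses all subdominant modes at once by $d^{-d/2}$, up to exponential factors. For $P(z)=\sum_jP_jz^j$, write $\cZ[P]=\sum_jP_jZ_j$.

\begin{lem}[Filter for the subdominant modes]\label{LemFilter}
If $2^{d}\ge2e^{2H^2+H^3/2}$, then there is a real polynomial $r$ of degree $d$ such that $|r|_1\le L$, $r(z)\ge1$ for all real $z\ge\Lambda$, and
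\begin{equation}\label{Filter}
\big|\cZ[Ur]-\alpha U(\Lambda)r(\Lambda)\big|\le L\,(4He^{3\beta})^d\,d^{-d/2}\,|U|_1
\end{equation}
for all real polynomials $U$ of degree at most $d+1$.
\end{lem}
\begin{proof}
Let $D(\zeta)=\sum_ic_i\zeta^i$ be the function from Proposition~\ref{PropC} for the operator $Q$ in \eqref{Decomp}, and set
\[
r(z)=2e^{H^3/2}\sum_{i=0}^dc_i(z/\Lambda)^{d-i}.
\]
Cauchy's estimate on $|\zeta|=2$ gives $|c_i|\le2^{-i}e^{2H^2}$. Since $\Lambda\ge1$, it follows that $|r|_1\le4e^{2H^2+H^3/2}\le L$.

From $|\operatorname{tr}Q^j|\le H^2q^{j-2}$ we obtain $D(\zeta)\ge e^{-H^3/2}$ for $\zeta\in[0,1]$. On this interval, the terms with $i>d$ contribute at most $2^{-d}e^{2H^2}\le e^{-H^3/2}/2$. Taking $\zeta=\Lambda/z$ shows $r(z)\ge(z/\Lambda)^d\ge1$ for $z\ge\Lambda$.

The operator $\sum_{i=0}^dc_iQ^{d-i}$ is the $d$-th Taylor coefficient of $D(\zeta)(I-\zeta Q)^{-1}$. Cauchy's estimate on $|\zeta|=\sqrt d/H$ therefore gives
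\[
\|r(\Lambda Q)\|\le2e^{(H^3+1)/2}(eH^2/d)^{d/2}.
\]
By \eqref{Decomp}, the left side of \eqref{Filter} equals $|\langle g_0,U(\Lambda Q)r(\Lambda Q)g_1\rangle|$. This is at most $He^{\beta(d+1)}|U|_1\|r(\Lambda Q)\|$, and \eqref{Filter} follows from $2He^{(H^3+1)/2}\le L$.
\end{proof}

\section{Data-driven dissipativity verification}\label{SecVer}

The filter $r$ depends on the unknown system and is never computed. It has two roles in the analysis. First, it shows that some polynomial with the root $\Lambda$ nearly annihilates the measured moments. Second, it shows that every polynomial that nearly annihilates them almost vanishes at $\Lambda$. This leads to the following procedure.

\begin{algo}[Verification from one output record]\label{Algo}
\leavevmode
\begin{itemize}
\item[$0.)$] Choose a risk $\delta\in(0,1/2]$ and take $H$ and $L$ from \eqref{Const}. Set
\[
\eta=\frac{\ln(N/\delta)}{\sqrt N}+\epsilon,\qquad d=\min\{i\ge1:i^{-i/2}\le\eta\},\qquad\Delta=(4He^{3\beta})^d\eta.
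\]
\item[$1.)$] Set $J=2d+1$, $n_0=\lceil3H\ln(N/\delta)\rceil$, $S=\lfloor N/(n_0+J)\rfloor$, and $t_i=in_0+(i-1)J$. Compute
\[
\hat Z_j=\frac1S\sum_{i=1}^S\exp\big(\tilde C_{t_i+1}+\dots+\tilde C_{t_i+j}\big),\qquad j=0,\dots,J,
\]
and write $\hat\cZ[P]=\sum_jP_j\hat Z_j$.
\item[$2.)$] Find the smallest $\ell\in[1,e^\beta]$ for which a real polynomial $P$ of degree at most $d+1$ satisfies
\begin{align}
|P|_1&\le L^2,\label{C1}\\
P(z)&\ge z-\ell\quad\text{for all }z\in[\ell,e^\beta],\label{C2}\\
|\hat\cZ[z^jP]|&\le2L^2\Delta\quad\text{for }j=0,\dots,d.\label{C3}
\end{align}
\item[$3.)$] Return $\lambda_-=\ln\ell/(\theta\tau)$ and $\lambda_+=\lambda_-+4L^4\Delta/(\theta\tau)$.
\end{itemize}
\end{algo}

The minimum in step $2.)$ exists because the feasible set is compact and contains $(\ell,P)=(e^\beta,0)$. For fixed $\ell<e^\beta$, condition \eqref{C2} is equivalent to
\[
P(z)-(z-\ell)=s_0(z)+(z-\ell)(e^\beta-z)s_1(z)
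\]
with SOS polynomials $s_0,s_1$ of degree at most $d+2$ by the Markov--Luk\'acs theorem \cite{Powers}. The other conditions are polyhedral, and feasibility is preserved when $\ell$ increases. Hence, step $2.)$ is a bisection over semidefinite programs of size $O(d)$, regardless of the state dimension.

\begin{thm}[Dissipativity verification without derivative bounds]\label{ThmMain}
There are $\eta_0,c>0$, depending only on $\kappa$ and $\beta$, with the following property. For every system that satisfies Assumptions~\ref{AssOut} and~\ref{AssSpread} and for $\eta\le\eta_0$, Algorithm~\ref{Algo} yields
\[
\Prob_{x_0}\big(\lambda_-\le\lambda\le\lambda_+\big)\ge1-\delta
\qquad\text{and}\qquad
\lambda_+-\lambda_-\le\frac{\eta}{\theta\tau}\exp\Big(c\,\frac{\ln(1/\eta)}{\ln\ln(1/\eta)}\Big).
\]
In particular, with confidence $1-\delta$ the system is dissipative with every bias above $\lambda_+$ and with no bias below $\lambda_-$. For $\epsilon=0$ and fixed $\delta$, the length of the interval is at most $T^{-1/2}\exp(O(\ln T/\ln\ln T))$.
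\end{thm}
\begin{proof}
As $\eta\to0$, we have $d\sim2\ln(1/\eta)/\ln\ln(1/\eta)$. This gives the bound on the length. Since $\eta\ge\ln(N/\delta)/\sqrt N$, we can choose $\eta_0$ such that Lemma~\ref{LemFilter} applies and
\[
J\le\ln N,\qquad4J\le N,\qquad S\ge\frac{N}{10H\ln(N/\delta)},\qquad NHq^{n_0-1}\le\frac\delta2.
\]

\emph{Step 1: Accuracy of the moments.} Consider the $S$ windows $(C_{t_i+1},\dots,C_{t_i+J})$. Each is preceded by $n_0$ unused blocks. We compare them with independent windows as in \cite{Yu}. First, replace the law of $x(t_1\tau)$ by $\pi$, which makes the subsequent process stationary. Then, for $i=S,\dots,2$, restart the process at time $t_i\tau$ from an independent state with law $\pi$. By (S1) and Lemma~\ref{LemSpec}(iii), each replacement changes the joint law of the windows by at most $Hq^{n_0-1}$ in total variation. Hence, this law is within $\delta/2$ of the law of $S$ independent stationary windows.

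For the latter, Hoeffding's inequality and a union bound show that all empirical means of $\exp(C_{t_i+1}+\dots+C_{t_i+j})$, $j\le J$, deviate from $Z_j$ by at most
\[
e^{\beta J}\sqrt{\frac{\ln(4J/\delta)}{2S}}\le e^{\beta J}\sqrt{5H}\,\eta
\]
with probability at least $1-\delta/2$. The measurement errors add at most $e^{\beta J}J\epsilon$. Thus, with probability at least $1-\delta$,
\begin{equation}\label{Event}
\max_{0\le j\le J}|\hat Z_j-Z_j|\le e^{\beta J}\big(\sqrt{5H}+J\big)\eta\le\Delta.
\end{equation}
We assume \eqref{Event} from now on. Then $|\hat\cZ[U]-\cZ[U]|\le\Delta|U|_1$ for $\deg U\le2d+1$. Moreover, the right side of \eqref{Filter} is at most $L\Delta|U|_1$ by the choice of $d$.

\emph{Step 2: The value $\ell=\Lambda$ is feasible.} Let $P=(z-\Lambda)r$. Then $|P|_1\le(1+e^\beta)L\le L^2$, and \eqref{C2} holds because $r\ge1$ on $[\Lambda,\infty)$. For $j\le d$, inequality \eqref{Filter} with $U=z^j(z-\Lambda)$ gives $|\cZ[z^jP]|\le L^2\Delta$. Together with \eqref{Event}, this is \eqref{C3}. Hence, the minimal $\ell$ satisfies $\ell\le\Lambda$.

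\emph{Step 3: The minimal $\ell$ is close to $\Lambda$.} Let $(\ell,P)$ be optimal. Since $Pr=\sum_{j=0}^dr_jz^jP$, condition \eqref{C3} gives $|\hat\cZ[Pr]|\le2L^3\Delta$. From $|Pr|_1\le L^3$ we get $|\cZ[Pr]|\le3L^3\Delta$. Now \eqref{Filter} with $U=P$ yields
\[
\alpha\,|P(\Lambda)|\,r(\Lambda)\le4L^3\Delta.
\]
Here $r(\Lambda)\ge1$ and $\alpha\ge1/L$. Since $\Lambda\in[\ell,e^\beta]$, condition \eqref{C2} gives $\Lambda-\ell\le P(\Lambda)\le4L^4\Delta$. As $\ell\ge1$, we conclude $0\le\ln\Lambda-\ln\ell\le4L^4\Delta$. The claim follows from Lemma~\ref{LemBias}.
\end{proof}

Combining Theorem~\ref{ThmMain} with Proposition~\ref{PropLure} gives the counterpart of Proposition~\ref{PropImp}.

\begin{coro}[Measurable nonlinearities]\label{Coro}
Fix $\gamma,\sigma,\tau,F,\bar y$, and $\delta$, and let $\epsilon=0$. Consider all systems \eqref{Lure} from Proposition~\ref{PropLure}, of any order, with $|h|\le\bar y$ and $x_0=0$. For all sufficiently large $T$ and uniformly over this class, Algorithm~\ref{Algo} encloses $\lambda$ with confidence $1-\delta$ in an interval of length $T^{-1/2+o(1)}$.
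\end{coro}

The order $n$ affects the constants only through $\tau$, $F$, and $\bar y$. For example, $A=-I$ permits $\tau=\frac12\ln(1000n)$.

\begin{rmk}[Other supply rates]
Consider the supply rate $\gamma^2|u-u_0(y)|^2-c_0(y)$ with known bounded measurable functions $u_0$ and $c_0$. For bounded outputs, this includes all $(Q,S,R)$ supply rates with $R=\gamma^2I$. It reduces to Definition~\ref{DefDiss} by applying the feedback $u_0(y)$ during the experiment and using the output $(c_0(y)-\inf c_0)^{1/2}$. The bias is shifted by $\inf c_0$, and Assumption~\ref{AssSpread} refers to the closed loop. For \eqref{Lure}, this only adds $\sup|u_0|$ to $F$.
\end{rmk}

\begin{rmk}[Noise outside of the input channel]
Property (S2) is used only in the second half of the proof of Lemma~\ref{LemBias}. If the system has additional noise sources, or if only some of its inputs are of interest, then $\lambda_+$ remains a guaranteed upper bound. It need not be tight in that case.
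\end{rmk}

\section{Lower bounds}\label{SecLower}

We now show that neither factor in the rate of Theorem~\ref{ThmMain} is an artifact of the proof.

\begin{thm}[Optimality of the rate]\label{ThmLower}
Fix $\gamma,\sigma,\tau$, and $\bar y$.
\begin{itemize}
\item[(i)] For every $F>0$ there is $c>0$ with the following property. Let an experiment of duration $T\ge1$ measure the state and choose the input causally, without observing $w$. Then every estimator of $\lambda$ errs by at least $cT^{-1/2}$ with probability at least $1/4$ for some scalar system from Corollary~\ref{Coro}.
\item[(ii)] Let $\kappa\ge2$ and $\beta\ge\ln9$, and let $T$ be sufficiently large. Then every estimator of $\lambda$ from the exact unforced output on $[0,T]$ errs by at least
\[
T^{-1/2}\exp\Big(\frac{\ln T}{8\ln\ln T}\Big)
\]
with probability at least $1/4$ for some sampled-data system that satisfies Assumptions~\ref{AssOut} and~\ref{AssSpread}.
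\end{itemize}
\end{thm}
\begin{proof}
We use Le Cam's two-point argument. If the observations from two systems have total variation distance at most $1/2$, then, for one of them, every estimator errs by at least half the difference of the biases with probability at least $1/4$.

(i) Consider $\dd x=(-4x/\tau+a+u)\dd t+\sigma\,\dd w$ and $y=\bar y\,1_{\{x\ge0\}}$ with a constant $a\in[0,F]$. Condition \eqref{Settle} holds. In the coordinate $x-a\tau/4$, the dynamics do not depend on $a$ and the output increases with $a$. Hence, the kernel of $K_F-K_0$ is non-negative. It does not vanish, since the unforced state spends positive time in $[-F\tau/4,0)$ with positive probability. Therefore,
\[
(\Lambda_F-\Lambda_0)\langle\psi_{*,0},\psi_F\rangle=\langle\psi_{*,0},(K_F-K_0)\psi_F\rangle>0,
\]
and $\lambda_F>\lambda_0$. Divide $[0,F]$ into $n_T=\lceil F\sqrt T/\sigma\rceil$ equal parts. For the end points of one part, the biases differ by at least $(\lambda_F-\lambda_0)/n_T$. By Girsanov's theorem, the relative entropy of the corresponding observations is at most $(F/n_T)^2T/(2\sigma^2)\le1/2$ for every causal choice of the input. Pinsker's inequality completes the argument.

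(ii) We hide a correlation among $d$ consecutive outputs that is too weak to be detected but is amplified by the worst-case input. Let $N=\lfloor T/\tau\rfloor$, and let $d$ be the smallest integer for which $a:=(6d)^{-d}$ satisfies $Na^2\le1/2$. Then $d\sim\ln T/(2\ln\ln T)$.

\emph{Construction.} The state is $x=(i,s,v)\in\{1,\dots,d\}\times\{-1,1\}\times\{0,1\}$. Under $\nu$, the three components are independent, $i$ and $s$ are uniform, and $v=1$ has probability $1/10$. The function $\chi$ with $\chi(0)=-1/3$ and $\chi(1)=3$ has mean zero and variance one. The first system has $p\equiv1$. The second has
\[
p(x,x')=1+\tfrac16\chi(v')\,\omega(x,x'),\qquad
\omega(x,x')=\begin{cases}s',&i'=1,\\ ss',&i'=i+1<d,\\ s,&i'=i+1=d,\\ 0,&\text{otherwise.}\end{cases}
\]
This is a transition density with values in $[1/2,3/2]$, so Assumption~\ref{AssSpread} holds with $\kappa=2$. Write $x(j\tau)=(i_j,s_j,v_j)$. In both systems, let $x_0=(d,1,0)$ and $y(t)=v_j\sqrt{\ln9/(\theta\tau)}$ for $t\in[j\tau,(j+1)\tau)$. Then $|y|\le\bar y$. We generate each new state as a measurable function of the previous one and the increment of a scalar $w$ over one period. With the filtration of $w$, properties (S1) and (S2) hold.

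\emph{Likelihood ratio.} The likelihood ratio $\mathcal{R}$ of $(v_1,\dots,v_N)$ is the average of $\prod_{j=1}^N(1+\chi(v_j)\omega_j/6)$ over independent uniform $i_j$ and $s_j$, where $\omega_j=\omega(x((j-1)\tau),x(j\tau))$. Expand the product. A term survives the averaging only if each of $s_1,\dots,s_N$ occurs in it twice or not at all. Together with $i_0=d$, this forces the selected indices to form disjoint runs of length $d$ on which $i_j$ equals $1,\dots,d$. The labels of one run have probability $d^{-d}$. Hence,
\[
\mathcal{R}=\sum_{\mathcal{I}}\ \prod_{I\in\mathcal{I}}\Big(a\prod_{j\in I}\chi(v_j)\Big),
\]
where $\mathcal{I}$ ranges over all families of disjoint intervals of length $d$ in $\{1,\dots,N\}$, including the empty family. Such a family is determined by its union. Thus, the summands are orthogonal under the first system, and
\[
\E\mathcal{R}^2=\sum_{\mathcal{I}}a^{2|\mathcal{I}|}\le(1+a^2)^N\le e^{1/2}.
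\]
The total variation distance of the two output records is at most $\frac12(e^{1/2}-1)^{1/2}<\frac12$.

\emph{Difference of the biases.} Under $\nu$, we have $\E9^v=9/5$ and $\E[9^v\chi(v)]=\frac95\cdot\frac43$. Therefore, $\E9^{v_1+\dots+v_j}$ equals $(9/5)^j$ for the first system and $(9/5)^jY_j$ for the second. Here $Y_j=\sum_{\mathcal{I}}\bar a^{|\mathcal{I}|}$ with $\bar a=(4/3)^da$, summed over the families in $\{1,\dots,j\}$. We have $Y_j=1$ for $j<d$ and $Y_j=Y_{j-1}+\bar aY_{j-d}$ otherwise. By induction, $\varrho^{j-d}\le Y_j\le\varrho^j$, where $\varrho>1$ solves $\varrho^{d-1}(\varrho-1)=\bar a$. Since $\varrho-1\le\bar a\le1/d$, we have $\varrho^{d-1}\le e$, and hence $\ln\varrho\ge\bar a/6$.

By Lemmas~\ref{LemSpec}(i) and~\ref{LemBias}, the biases differ by $\ln\varrho/(\theta\tau)$. The minimality of $d$ gives $a\ge(6ed\sqrt{2N})^{-1}$. Thus, the difference is at least
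\[
\frac{(4/3)^d}{36e\,\theta\tau\,d\sqrt{2N}}=T^{-1/2}\exp\Big(\big(\tfrac12\ln\tfrac43+o(1)\big)\frac{\ln T}{\ln\ln T}\Big).
\]
The claim follows from $\frac12\ln\frac43>\frac18$.
\end{proof}

For $\kappa\ge2$, $\beta\ge\ln9$, $\epsilon=0$, and a fixed risk $\delta<1/4$, Theorems~\ref{ThmMain} and~\ref{ThmLower} determine the best worst-case accuracy from an unforced output record. Over all systems that satisfy Assumptions~\ref{AssOut} and~\ref{AssSpread}, it is
\[
T^{-1/2}\exp\big(\Theta(\ln T/\ln\ln T)\big).
\]
We do not know whether the second factor is needed for the subclass \eqref{Lure} or for experiments with active inputs.

\section{Conclusions}\label{SecCon}

Without noise, validation cannot take the place of derivative bounds in the verification of dissipativity. With white noise in the input channel, a bounded output, and a known moment bound on the transition density, one output record determines the smallest bias with guaranteed confidence at the optimal exponent $1/2$. This covers stable controllable linear systems of every order with arbitrary bounded measurable nonlinearities in the input channel.

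The result has three limitations. It concerns the noisy system and not its noise-free limit, as it must by Proposition~\ref{PropImp}. Tightness is proved only if all noise enters with the input under study. Finally, the constants in \eqref{Const} are far too large for practical record lengths, so the article settles the attainable rate rather than providing a ready design tool. Replacing these worst-case constants by data-dependent ones is a natural next step.

\begin{thebibliography}{99}
\bibitem{Willems} J. C. Willems, ``Dissipative dynamical systems, part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol. 45, 1972.
\bibitem{Milanese} M. Milanese and C. Novara, ``Set membership identification of nonlinear systems,'' \emph{Automatica}, vol. 40, 2004.
\bibitem{Montenbruck} J. M. Montenbruck and F. Allg\"ower, ``Some problems arising in controller design from big data via input-output methods,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2016.
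\bibitem{YeTang} X. Ye and W. Tang, ``Dissipativity analysis of nonlinear systems: A linear--radial kernel-based approach,'' arXiv:2604.01373, 2026.
\bibitem{NooriSeiler} S. Vahedi Noori and P. Seiler, ``Data-driven stability and performance analysis of Lurye systems,'' arXiv:2607.26277, 2026.
\bibitem{MA} T. Martin and F. Allg\"ower, ``Data-driven system analysis of nonlinear systems using polynomial approximation (extended version),'' arXiv:2108.11298.
\bibitem{Huang} Y. Huang, Z. Zhang, A. Hafez, W. Wu, P. Xie, Z. Zeng, and A. Alanwar, ``Certifying plans under model mismatch: A trilemma for reachability from scarce data,'' arXiv:2608.02453, 2026.
\bibitem{DowerJames} P. M. Dower and M. R. James, ``Dissipativity and nonlinear systems with finite power gain,'' \emph{Int. J. Robust Nonlinear Control}, vol. 8, 1998.
\bibitem{FlemingMcEneaney} W. H. Fleming and W. M. McEneaney, ``Risk-sensitive control on an infinite time horizon,'' \emph{SIAM J. Control Optim.}, vol. 33, 1995.
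\bibitem{BoueDupuis} M. Bou\'e and P. Dupuis, ``A variational representation for certain functionals of Brownian motion,'' \emph{Ann. Probab.}, vol. 26, 1998.
\bibitem{Zames} G. Zames and N. A. Shneydor, ``Dither in nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 21, 1976.
\bibitem{Duffy} K. Duffy and A. P. Metcalfe, ``The large deviations of estimating rate functions,'' \emph{J. Appl. Probab.}, vol. 42, 2005.
\bibitem{Rohwer} C. M. Rohwer, F. Angeletti, and H. Touchette, ``Convergence of large deviation estimators,'' \emph{Phys. Rev. E}, vol. 92, 2015.
\bibitem{Christensen} T. M. Christensen, ``Nonparametric stochastic discount factor decomposition,'' \emph{Econometrica}, vol. 85, 2017.
\bibitem{Stroeks} M. Stroeks, J. Helsen, and B. Terhal, ``Spectral estimation for Hamiltonians: A comparison between classical imaginary-time evolution and quantum real-time evolution,'' arXiv:2204.01113, 2022.
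\bibitem{Jenkinson} O. Jenkinson and M. Pollicott, ``Computing the dimension of dynamically defined sets: $E_2$ and bounded continued fractions,'' \emph{Ergodic Theory Dynam. Systems}, vol. 21, 2001.
\bibitem{Schaefer} H. H. Schaefer, \emph{Banach Lattices and Positive Operators}. Springer, 1974.
\bibitem{DS} N. Dunford and J. T. Schwartz, \emph{Linear Operators, Part II}. Interscience, 1963.
\bibitem{Bahadur} R. R. Bahadur and L. J. Savage, ``The nonexistence of certain statistical procedures in nonparametric problems,'' \emph{Ann. Math. Statist.}, vol. 27, 1956.
\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.
\bibitem{Hino} M. Hino, ``Exponential decay of positivity preserving semigroups on $L^p$,'' \emph{Osaka J. Math.}, vol. 37, 2000.
\bibitem{Powers} V. Powers and B. Reznick, ``Polynomials that are positive on an interval,'' \emph{Trans. Amer. Math. Soc.}, vol. 352, 2000.
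\bibitem{Yu} B. Yu, ``Rates of convergence for empirical processes of stationary mixing sequences,'' \emph{Ann. Probab.}, vol. 22, 1994.
\end{thebibliography}

\end{document}
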